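\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\br}[1]{\langle #1\rangle}

\title[SARSA with neural networks converges to a region]{SARSA with neural network function approximation converges to a region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With linear function approximation, SARSA is known to converge to a bounded region. With nonlinear function approximation even the evaluation of a fixed policy can diverge, as the spiral example of Tsitsiklis and Van Roy shows. We prove that such divergence is impossible for ReLU networks of any width and depth, and more generally for semialgebraic approximators. For a finite random horizon Markov decision problem and an arbitrary $\varepsilon$-soft behaviour, the estimated action-values eventually remain in a ball that does not depend on the initial weights. This holds with probability one if Robbins--Monro step sizes are divided by a power of the size of the weights, and with probability arbitrarily close to one for step sizes $c/t$ with $c$ small. No projection, regularisation, target network or overparameterisation is used, the weights are not assumed bounded, and the behaviour need not be continuous in the weights.
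\end{abstract}

\maketitle

\section{Introduction}

Temporal difference (TD) methods learn values by moving each estimate towards a target built from the next estimate. Since the target depends on what is being learned, the updates do not in general follow the gradient of a loss function. A basic question about such a method is therefore whether its estimates stay bounded. With off-policy data they need not, even for linear function approximation \cite{baird}. The behaviour of the on-policy control algorithm SARSA with function approximation was one of the open problems listed by Sutton \cite{sutton}.

For linear function approximation there are several positive results. Gordon \cite{gordon} proved that $\varepsilon$-greedy SARSA, with the policy held fixed during each episode, converges to a bounded region. Perkins \& Precup \cite{perkins} and Melo et al.\ \cite{melo} obtained convergence to a point for discounted problems when the behaviour policy has a small Lipschitz constant. Palmborg \cite{palmborg} proved the corresponding theorem for random horizon problems. Zhang et al.\ \cite{zhang} allowed any Lipschitz constant and gave rates of convergence to a region for a projected algorithm.

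For nonlinear function approximation, on-policy data are not enough. Tsitsiklis \& Van Roy \cite{tvr} constructed a smooth approximator, shaped as a spiral, along which the expected TD updates for a fixed policy send the estimates to infinity. Positive results have accordingly used additional structure. Examples are a reversible Markov chain \cite{ollivier}, a wide or lazily trained network \cite{cai,agazzi}, projection of the weights \cite{tian}, normalisation combined with weight regularisation \cite{gallici}, and noisy dynamics in a mean-field regime \cite{settai}.

The work closest to ours is that of Brandfonbrener \& Bruna \cite{bb}. For homogeneous approximators, a class containing ReLU networks, they showed that the limit inferior of the norm of the estimates is bounded along the expected dynamics of policy evaluation. This leaves room for larger and larger excursions. They bounded the limit superior under an additional bi-H\"older assumption, and proposed the general passage from limit inferior to limit superior as a problem. To our knowledge it has remained unknown whether on-policy TD learning with an ordinary ReLU network can produce unbounded values, even for a fixed policy and without sampling noise.

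We show that it cannot, and we do so for the sampled control algorithm. The property of the network that we use is that it is semialgebraic, i.e.\ described by finitely many polynomial equations and inequalities. Homogeneity plays no role, so biases, skip connections and layer normalisation are allowed. The behaviour may be $\varepsilon$-greedy, and both the weights and the policy may change after every transition. The result thus extends Gordon's conclusion, for the action-values, from linear approximators to deep networks. Our bound is not explicit.

The proof uses ideas from real algebraic geometry. Estimates of derivatives by the inverse distance to a lower-dimensional set come from the theory of regular stratifications \cite{parusinski,kp}. Following a trajectory through its projections onto strata is a technique used for subgradient methods, see e.g.\ \cite{lai,chzhen}. Our treatment of backpropagation is based on the chain rule of Bolte \& Pauwels \cite{bp}. The new ingredient is a descent theorem for dynamics that have no objective function and need not stay in a compact set.

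Section \ref{sec:MDP} describes the decision problem and Section \ref{sec:SARSA} the algorithm. Section \ref{sec:conv} contains the assumptions, the main theorems and their proofs. Section \ref{sec:disc} discusses what remains open.

\section{Markov decision problem}\label{sec:MDP}

We use the random horizon setting of \cite{palmborg}. There are finitely many states, of which those in $\mathcal S$ are non-terminal, and a finite set of actions $\mathcal A$. An episode starts in a state $S_0\in\mathcal S$, drawn from a fixed distribution independently of the past. When action $a$ is taken in state $s$, the next state is $s'$ with probability $p(s'\mid s,a)$, and the reward is the real number $r(s,a,s')$. The episode ends at the first time $T$ at which the state is terminal. The agent seeks to maximise
\[
\E\bigg[\sum_{u=0}^{T-1}\gamma^u\, r(S_u,A_u,S_{u+1})\bigg],
\]
where $\gamma\in[0,1]$. The undiscounted case $\gamma=1$ is included.

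\section{SARSA with neural network function approximation}\label{sec:SARSA}

The action-values are approximated by a map $q:\R^d\to\R^{|\mathcal S||\mathcal A|}$ with components $q(s,a;\theta)$. Let $\nabla q(s,a;\theta)$ be the gradient with respect to the weights $\theta$ that the algorithm uses, e.g.\ the output of backpropagation. Let $J(\theta)$ be the matrix with rows $\nabla q(s,a;\theta)^\top$.

Episode $t=0,1,\ldots$ starts with weights $\theta_{t,0}=\theta_t$, has length $T_t$ and uses a step size $\beta_t>0$. Suppressing the index $t$ on states and actions, the update for transition $u$ is
\begin{align}\label{eq:update}
\theta_{t,u+1}=\theta_{t,u}+\beta_t\big(r_u+\gamma q(S_{u+1},A_{u+1};\vartheta)-q(S_u,A_u;\vartheta)\big)\nabla q(S_u,A_u;\vartheta).
\end{align}
Here $r_u=r(S_u,A_u,S_{u+1})$, the value of a terminal state is zero, and $\theta_{t+1}=\theta_{t,T_t}$. The choice $\vartheta=\theta_{t,u}$ gives online SARSA. The choice $\vartheta=\theta_t$ gives the variant of \cite{palmborg}, in which the updates take effect at the end of the episode. Our results hold for both.

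\section{Convergence of the algorithm}\label{sec:conv}

\subsection{Preliminaries}

We fix a polynomially bounded o-minimal structure on the real field, see \cite{vdd,vdds}, and call its sets and functions \emph{definable}. The semialgebraic sets form such a structure, and the reader may read ``definable'' as ``semialgebraic'' throughout. Vector norms are Euclidean, $B(x,r)$ is a closed ball of finite radius, and $\br{\theta}=1+\norm{\theta}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{assumption}\label{ass:mdp}
Under the uniformly random policy, each state in $\mathcal S$ is visited with positive probability, and $T<\infty$ with probability one.
\end{assumption}

\begin{assumption}\label{ass:policy}
There is $\varepsilon>0$ such that, whenever an action is chosen, every action has conditional probability at least $\varepsilon$ given the entire past.
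\end{assumption}

\begin{assumption}\label{ass:net}
(i) The maps $q$ and $J$ are definable, and $q$ is continuous. (ii) $\norm{J(\theta)}\le C\br{\theta}^k$ for some integer $k\ge0$. (iii) Along each definable curve $\theta(\sigma)$ we have $\frac{d}{d\sigma}q(\theta(\sigma))=J(\theta(\sigma))\theta'(\sigma)$ for all but finitely many $\sigma$.
\end{assumption}

\begin{rem}
Assumption \ref{ass:net} holds for every finite network built from affine or convolutional layers, ReLU or leaky ReLU activations, max-pooling, skip connections and layer normalisation, when $J$ is computed by backpropagation; see Appendix \ref{app:net}. For a fully connected ReLU network, $k$ can be taken to be the number of hidden layers. Linear approximation is the case $k=0$.
\end{rem}

\subsection{Convergence theorem}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:mdp}--\ref{ass:net} hold and fix $m\ge 3k+2$. There is a constant $K$, depending only on the decision problem, $\varepsilon$, $q$, $J$ and $m$, such that the event
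\begin{align}\label{eq:region}
\limsup_{t\to\infty}\norm{q(\theta_t)}\le K
\end{align}
has the following properties, for every $\theta_0\in\R^d$.
\begin{enumerate}[(i)]
\item Let $\beta_t=\alpha_t\br{\theta_t}^{-m}$, where the $\alpha_t$ are deterministic, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then \eqref{eq:region} has probability one.
\item Let the $\beta_t$ be deterministic, with $\sum_t\beta_t=\infty$. Then \eqref{eq:region} has probability at least
\[
1-C(\theta_0)\sum_{t}\beta_t^2\Big(1+\sum_{i<t}\beta_i\Big)^m,
\]
where $C(\theta_0)$ does not depend on the step sizes.
\end{enumerate}
\end{thm}

For $\beta_t=c(t+1)^{-b}$ with $(m+1)/(m+2)<b\le1$, the probability in (ii) is $1-O(c^2)$ as $c\to0$.

\begin{rem}
The factor $\br{\theta_t}^{-m}$ cannot simply be omitted from (i), since even gradient descent can overshoot. Take one state, one action, one-step episodes, zero reward, $q(\theta)=\theta^2$ and $\beta_t=1/(t+1)$. Then $\theta_{t+1}=\theta_t(1-2\beta_t\theta_t^2)$, which diverges from $\theta_0=2$.
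\end{rem}

For the expected dynamics no such qualification is needed. The next theorem covers the differential equation studied in \cite{tvr,bb}.

\begin{thm}\label{thm:ode}
Let Assumption \ref{ass:net} hold. Let the matrices $B(t)$ and vectors $b(t)$ be bounded and measurable in $t$, with $v^\top B(t)v\ge c\norm{v}^2$ for all $v$. There are $C$ and $K$ such that every absolutely continuous solution of
\[
\theta'(t)=J(\theta(t))^\top\big(b(t)-B(t)q(\theta(t))\big)
\]
satisfies $\norm{q(\theta(t))}\le C(1+\norm{q(\theta(0))})$ and $\norm{\theta(t)-\theta(0)}^2\le C(\theta(0))\,t$. Every solution on $[0,\infty)$ satisfies $\limsup_t\norm{q(\theta(t))}\le K$. In the equation, $J(\theta)$ may be replaced at each time by any convex combination of limits of $J$ along sequences tending to $\theta$.
\end{thm}

\noindent\textbf{Proof overview:}
Suppose that moving the weights in a direction $\zeta$ scales up all the values by a common factor. When the values are large, on-policy updates then move against $\zeta$ on average. We call a curve with a quantitative form of this property a descent curve. Section \ref{sec:proof} shows that the interpolated iterates form such a curve. The main work is Theorem \ref{thm:descent}, which bounds the values along any descent curve.

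For homogeneous $q$ one can take $\zeta=\theta$, the gradient of $\norm{\theta}^2/2$, and this is the argument of \cite{bb}. We replace this single test function by quadratic test functions on balls of every size. We first consider only balls that are far from a closed definable set $Z$, beginning with $Z=\R^d$, and then remove the smooth pieces of $Z$ one at a time. Near a piece, we cut the curve into steps with small quadratic variation (Lemma \ref{lem:radii}) and sum the estimates already known for these steps (Lemma \ref{lem:sum}). This gives the estimate for larger balls (Lemma \ref{lem:B}). It also shows that the distance to the piece can only drift in the direction in which the values decrease (Lemmas \ref{lem:radial} and \ref{lem:A}). After finitely many removals $Z$ is empty.

\subsection{Results from o-minimal geometry}

We use the following standard facts \cite{vdd}.
\begin{itemize}
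\item Closures, derivatives, and suprema and infima over definable families are definable.
\item A point can be chosen definably from each non-empty member of a definable family of sets.
\item A definable set is a finite union of $C^3$ cells. If $X\ne\emptyset$ is definable, then $\overline X\setminus X$ has smaller dimension than $X$.
\item The members of a definable family of subsets of $\R$ have a uniformly bounded number of components.
\item (Monotonicity theorem.) For definable real-valued $f(p,\sigma)$, the domain of $f(p,\cdot)$ splits, definably in $p$, into a uniformly bounded number of points and open intervals, on each of which $f(p,\cdot)$ is $C^1$ and either constant or strictly monotone.
\end{itemize}
We also need the preparation theorem.

\begin{thm}[van den Dries \& Speissegger \cite{vdds}; see also \cite{nowak}]\label{thm:prep}
Let $f(p,\sigma)$, $\sigma\in\R$, be a real-valued definable function. Its domain is a finite union of definable sets, on each of which
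\[
f(p,\sigma)=f_0(p)\,|\sigma-\sigma_0(p)|^{b}\,f_1(p,\sigma).
\]
Here $b$ is a real constant, $f_0,\sigma_0,f_1$ are definable, and $|f_1-1|<1/2$.
\end{thm}

\subsection{Preliminary results}\label{sec:prel}

This section uses only Assumption \ref{ass:net}. The decision problem does not appear, and we reuse letters such as $a,p,r,s,u$. In quotients of non-negative numbers we put $0/0=0$, and $x/0=\infty$ for $x>0$.

\subsubsection{Descent curves}
Let $V(z)=(q(z),1)$ and $\rho(z)=\norm{V(z)}\ge1$. Integrating Assumption \ref{ass:net}(iii) along segments gives
\begin{align}\label{eq:lip}
\norm{q(z)-q(z')}\le C\max(\br z,\br{z'})^k\norm{z-z'},\qquad \rho(z)\le C\br z^{k+1}.
\end{align}
For $\zeta\in\R^d$ and $a\in\R$ define
\[
N(z;\zeta,a)=\frac1{\rho(z)}\sup\Big\{\norm{(J(z')\zeta-aq(z),\,a)}:\ \norm{z'-z}\le\br z^{-k-1}\Big\}.
\]
This measures how far motion in direction $\zeta$ is from scaling $V$ at rate $a$. Note that $N(z;0,a)=|a|$.

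Fix $\kappa\ge1$. A \emph{descent curve} is a locally absolutely continuous curve $\theta(\tau)$ such that, for almost every $\tau$,
\begin{align}\label{eq:descent}
|\zeta^\top\theta'(\tau)+a|\le\kappa N(\theta(\tau);\zeta,a)\qquad\text{for all }\zeta,a.
\end{align}
Subarcs and concatenations of descent curves are descent curves. Unless stated otherwise, a curve is defined on a compact interval $[0,T]$, and we write $[g]=g(\theta(T))-g(\theta(0))$. A curve lies \emph{in the band $(L,H)$} if $L/H\le\rho\le HL$ along it.

\begin{thm}\label{thm:descent}
There are constants $C$ and $K$, depending only on $q$, $J$ and $\kappa$, such that every descent curve satisfies
\begin{enumerate}[(a)]
\item $\rho(\theta(T))\le C\rho(\theta(0))$;
\item $\norm{\theta(T)-\theta(0)}^2\le C'T$, where $C'$ may also depend on $\rho(\theta(0))$;
\item $\limsup_{\tau\to\infty}\rho(\theta(\tau))\le K$, if the curve is defined on $[0,\infty)$.
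\end{enumerate}
\end{thm}

The rest of Section \ref{sec:prel} proves this theorem.

\subsubsection{Gauges}
The \emph{log-measure} of a set $I\subset(0,\infty)$ is $\int_I d\sigma/\sigma$. A \emph{family} is a definable map $f(A,p,\sigma)$, defined on a definable set of triples with $A\ge1$, $p$ a finite-dimensional parameter and $\sigma>0$. We write $\dot f=\sigma\,\partial f/\partial\sigma$. For each $(A,p)$ this exists for all but finitely many $\sigma$, and we ignore such finite sets.

We call $f$ \emph{moderate} if there is a constant $C$ such that, for every $A$, the log-measure of
\[
\{\sigma:\norm{f(A,p,\sigma)}\ge C\}
\]
is bounded uniformly in $p$. The bound on the log-measure may depend on $A$, but $C$ may not. We call $f$ \emph{negligible} if this holds for every $C>0$. Both classes are closed under sums and multiplication by bounded functions. A negligible family multiplied by a power of $A$ is negligible.

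\begin{lem}\label{lem:calc}
(i) If a family $f$ is bounded for each fixed $A$, then $\dot f$ is negligible. (ii) For every family $f$, the quotient $\norm{\dot f}/\norm f$ is moderate.
\end{lem}

\begin{proof}
In (i), the monotonicity theorem bounds $\int\norm{\dot f}\,d\sigma/\sigma$ uniformly in $p$, and Markov's inequality applies.

In (ii), intervals on which $f=0$ contribute nothing. For positive $f$, Theorem \ref{thm:prep} gives, piecewise,
\[
\dot f/f=b\sigma/(\sigma-\sigma_0)+\dot f_1/f_1.
\]
The last term is negligible by (i). The first has absolute value at most $2|b|$ unless $\sigma_0/2\le\sigma\le2\sigma_0$. For general $f$, apply this to $\norm f$ and apply (i) to $f/\norm f$.
\end{proof}

A \emph{gauge} on a definable set $X$ is a definable function $G_A(x;v)\in[0,\infty]$ of $A\ge1$, $x\in X$ and a vector $v$ in the ambient space, such that
\begin{enumerate}
\item[(G1)] $G_A(x;v)$ is a seminorm in $v$ and is non-decreasing in $A$;
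\item[(G2)] $G_A(x;\dot x)$ is moderate for every family $x$ with values in $X$;
\item[(G3)] $G_A\le A^n\widehat G$ for an integer $n\ge1$ and a definable $\widehat G$ that satisfies (G1) and (G2) and does not depend on $A$.
\end{enumerate}
Sums of gauges are gauges. A gauge remains one when extended by zero to a larger set, or when regarded as a function of additional coordinates. Components of $v$ belonging to positive scalar coordinates will be written in logarithmic form. Thus a radius $r$ has component $\lambda=\dot r/r$, and a level $L$ has component $a=\dot L/L$.

\begin{lem}\label{lem:N}
Let $N_A(z,L;\zeta,a)=A\,N(z;\zeta,a)$ if $1/A\le\rho(z)/L\le A$, and $N_A=0$ otherwise. Then $N_A$ is a gauge on $\R^d\times(0,\infty)$.
\end{lem}

\begin{proof}
Along a family $(z,L)$, choose definably a point $z'=z-\br z^{-k-1}e$, with $\norm e\le1$, that attains at least half of the supremum in $N(z;\dot z,a)$. By Assumption \ref{ass:net}(iii),
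\[
J(z')\dot z=\big(q(z)\big)^{\textstyle\cdot}+\big(q(z')-q(z)\big)^{\textstyle\cdot}
+\br z^{-k}J(z')\Big(\br z^{-1}\dot e+(k+1)\big(\br z^{-1}\big)^{\textstyle\cdot}e\Big).
\]
The families $q(z')-q(z)$, $e$, $\br z^{-1}$ and $\br z^{-k}J(z')$ are bounded, so the last two terms are negligible. Up to a negligible term, $N(z;\dot z,a)$ is therefore at most twice
\[
\norm{\dot V-aV}/\rho=(L/\rho)\,\norm{(V/L)^{\textstyle\cdot}}.
\]
The left side is moderate by Lemma \ref{lem:calc}(ii), which gives (G3) with $\widehat G=N$. The right side is negligible on the set where $1/A\le\rho/L\le A$, by Lemma \ref{lem:calc}(i), which gives (G2).
\end{proof}

\begin{lem}\label{lem:elim}
If $G$ is a gauge on a set $Y$ of pairs $(x,y)$, then
\[
G^*_A(x;v)=\sup_{y:(x,y)\in Y}\ \inf_w\,G_A(x,y;v,w),\qquad\sup\emptyset=0,
\]
is a gauge. We say that $G^*$ is obtained by \emph{eliminating} $y$.
\end{lem}

\begin{proof}
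Definability and (G1) are preserved by the infimum and the supremum. Given a family $x$, introduce a further parameter $p'>0$. Where $G_A^*(x;\dot x)>0$, choose $y$ definably so that the infimum is at least $\frac12\min(G^*_A(x;\dot x),p')$. Then
\[
\tfrac12\min(G^*_A(x;\dot x),p')\le G_A(x,y;\dot x,\dot y).
\]
The right side is moderate, with a constant $C$ independent of $p'$. Taking $p'=2C$ proves (G2). The same argument applied to $\widehat G$ proves (G3).
\end{proof}

\begin{lem}\label{lem:lines}
Let $G$ be a gauge that does not depend on $A$, on an open set $U\subset\R^j$ with $j\ge1$. There is a non-empty closed definable set $\Sigma\supset\partial U$ of dimension less than $j$ such that $G(\omega;v)\le C\norm v/\dist(\omega,\Sigma)$ for $\omega\in U\setminus\Sigma$.
\end{lem}

\begin{proof}
Let $e_1,\ldots,e_j$ be the coordinate vectors. By the monotonicity theorem we can choose $\Sigma$ so that, for each $i$, the function $G(\cdot\,;e_i)$ is monotone on every segment in $U\setminus\Sigma$ parallel to $e_i$. For one choice of sign we then have $G(\omega\pm\sigma e_i;e_i)\ge G(\omega;e_i)$ for $0<\sigma<\dist(\omega,\Sigma)$.

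Apply (G2) to the families $\omega\pm\sigma e_i$, with parameter $\omega$. It shows that the set of $\sigma$ with $C/G(\omega;e_i)<\sigma<\dist(\omega,\Sigma)$ has bounded log-measure. Hence $G(\omega;e_i)\dist(\omega,\Sigma)$ is bounded, and (G1) completes the proof.
\end{proof}

\subsubsection{The induction hypothesis}
Let $Z\subset\R^d$ be closed and definable. Put $\delta=\dist(\cdot,Z)$, with $\delta=\infty$ if $Z=\emptyset$. Given $x,\xi\in\R^d$ and $\lambda\in\R$, write
\[
Q(z)=\xi^\top(z-x)+\tfrac12\lambda\norm{z-x}^2.
\]
We call $Z$ \emph{admissible} if there are $\eta\in(0,1/2]$, $C_1\ge1$ and a gauge $G_A(x,r,L;\xi,\lambda,a)$ on $\R^d\times(0,\infty)^2$ with the following two properties.
\begin{enumerate}
\item[(A)] Every descent curve contained in a ball $B(x,r)$ with $0<r\le\eta\delta(x)$ satisfies $\rho(\theta(T))\le C_1\rho(\theta(0))$.
\item[(B)] For all $\nu>0$ and $H\ge1$ there is $A$ such that every such curve lying in a band $(L,H)$ satisfies, for all $\xi,\lambda,a$,
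\[
\big|[Q]+aT\big|\le\nu\,G_A(x,r,L;\xi,\lambda,a)\,(T+r^2).
\]
\end{enumerate}
The set $\R^d$ is admissible, since there are no such balls. We aim to show that $\emptyset$ is admissible.

Let $Z$ be admissible. By Lemmas \ref{lem:calc}--\ref{lem:elim},
\[
W_A(z,L;\zeta,a)=N_A(z,L;\zeta,a)+\sup_{r>0}\inf_\lambda\big(G_A(z,r,L;\zeta,\lambda,a)+|\lambda|\big)
\]
is a gauge. Fix $n$ and $\widehat W$ as in (G3), so that $W_A\le A^n\widehat W$.

\begin{lem}\label{lem:radii}
For $\nu\in(0,1/2]$ and $H\ge1$ there are $A$ and $c\in(0,1)$ with the following property. For all $z$, $L$ and finite $r_1\in(0,\eta\delta(z)]$ there is $r\in[cr_1,r_1]$ such that every descent curve in $B(z,r)$ that starts at $z$ and lies in the band $(L,H)$ satisfies
\begin{align}\label{eq:step}
\norm\Delta^2\le\nu(T+r^2),\qquad|\zeta^\top\Delta+aT|\le\nu\,W_A(z,L;\zeta,a)(T+r^2)
\end{align}
for all $\zeta,a$, where $\Delta=\theta(T)-z$. In particular, $T\ge r^2$ if $\norm\Delta=r$.
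\end{lem}

\begin{proof}
Let $C_0\ge1$ be the constant that (G2) gives for $G$ and the family $(z,\sigma,L)$, with parameter $(z,L)$. Take $A$ from (B) for the accuracy $\nu/(2C_0)$. The radii $r$ with $G_A(z,r,L;0,1,0)\ge C_0$ have bounded log-measure. Hence, for small $c$, each interval $[cr_1,r_1]$ contains a radius for which $G_A(z,r,L;0,1,0)<C_0$.

For this radius, (B) with $(\xi,\lambda,a)=(0,1,0)$ gives the first inequality. Using it to bound the quadratic term of $Q$ in (B), we obtain for every $\lambda$
\[
|\zeta^\top\Delta+aT|\le\tfrac12\nu\big(G_A(z,r,L;\zeta,\lambda,a)+|\lambda|\big)(T+r^2).
\]
Take the infimum over $\lambda$.
\end{proof}

Taking $\nu=1/2$, we see that a descent curve in a band $(L,H)$ that reaches distance $r_1\le\eta\delta(\theta(0))$ from its starting point has duration
\begin{align}\label{eq:time}
T\ge c(H)\,r_1^2.
\end{align}

\begin{lem}\label{lem:sum}
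Let $Z\neq\emptyset$, $\nu\in(0,1]$ and $H\ge1$. The following holds for all sufficiently large $A$. Let $g$ be a function with $\Gamma$-Lipschitz gradient on a convex set, let $a\in\R$, and consider a descent curve in that set lying in a band $(L,H)$. Suppose that for each point $z$ of the curve there are $\zeta$ and $a'$ with
\begin{align}\label{eq:test}
W_A(z,L;\zeta,a')+A|a'-a|+A\,\frac{\norm{\zeta-\nabla g(z)}}{\delta(z)}\le\Gamma.
\end{align}
Then $\big|[g]+aT\big|\le\nu\Gamma\big(T+\delta(\theta(T))^2\big)$.
\end{lem}

\begin{proof}
Take $A_0$ and $c$ from Lemma \ref{lem:radii} for the accuracy $\nu_1=\nu/6$, and let $A\ge\max(A_0,H,\kappa/(c\eta\nu_1))$.

First suppose that the curve avoids $Z$. Cut it into steps as follows. A step starting at $z$ lasts until the curve reaches distance $r$ from $z$, or ends, where $r$ is given by Lemma \ref{lem:radii} with $r_1=\eta\delta(z)$. There are finitely many steps, since $\delta$ has a positive minimum on the curve. For a step with displacement $\Delta$ and duration $\tau$, \eqref{eq:step} and \eqref{eq:test} give
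\begin{align*}
|g(z+\Delta)-g(z)+a\tau|
&\le\tfrac12\Gamma\norm\Delta^2+\norm{\zeta-\nabla g(z)}\,r+|\zeta^\top\Delta+a'\tau|+|a-a'|\tau\\
&\le3\nu_1\Gamma(\tau+r^2).
\end{align*}
For each step except the last, $r^2\le\tau$. For the last, $r\le\delta(z)/2\le\delta(\theta(T))$. Summing proves the assertion in this case.

In general, by continuity, the estimate holds on the closure of each component of $\{\tau:\delta(\theta(\tau))>0\}$. At the right endpoint of a component $\delta$ vanishes, unless that endpoint is $T$. At almost every time with $\delta=0$, condition \eqref{eq:test} forces $\zeta=\nabla g$, and $N(z;\zeta,a')\le\Gamma/A$ because $A\ge H$. At these times \eqref{eq:descent} gives
\[
\Big|\frac d{d\tau}g(\theta(\tau))+a\Big|\le(\kappa+1)\Gamma/A\le\nu\Gamma.
\]
Since $g(\theta(\tau))$ is absolutely continuous, the contributions can be added.
\end{proof}

\subsubsection{Removing a sheet}
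A \emph{sheet} of $Z$ of dimension $j$ is a non-empty relatively open subset $M\subset Z$ that is, after a permutation of coordinates, the graph of a definable $C^3$ map $\varphi:U\to\R^{d-j}$ with bounded derivative, where $U\subset\R^j$ is open. A closed definable set of dimension $j$ is a disjoint union of finitely many sheets of dimension $j$ and a closed definable set of smaller dimension; see Appendix \ref{app:sheets}. We put $\dim\emptyset=-1$.

Fix a sheet $M$, of dimension $j$, of the admissible set $Z$.

\begin{lem}\label{lem:tube}
There are $c_0>0$ and a closed definable set $Z'$, with $Z\setminus M\subset Z'\subset Z$ and $\dim(Z'\cap M)<j$, such that the following holds with $\delta'=\dist(\cdot,Z')$ on the open set $\mathcal U=\{\delta<c_0\delta'\}$.
\begin{enumerate}[(i)]
\item Each $z\in\mathcal U$ has a unique nearest point $y=y(z)$ in $Z$, and $y\in M$. The map $y$ is $C^2$. Its derivative $P=Dy(z)$ is symmetric, maps into the tangent space $T_yM$, and annihilates $u=z-y$. Moreover $\norm P\le2$ and $\norm{DP}\le C/\delta'(z)$.
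\item For $z\in\mathcal U$, $L>0$ and $w\in T_yM$ there are $\zeta$ and $a$ with
\[
\widehat W(z,L;\zeta,a)+|a|+\frac{\norm{\zeta-w}}{\delta(z)}\le\frac{C\norm w}{\delta'(z)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $j=0$, take $Z'=Z\setminus M$ and $c_0=1/2$. Then $y$ is constant and $w=0$, so there is nothing more to prove. Let $j\ge1$.

For a set $\Sigma$ as in Lemma \ref{lem:lines}, let $Z_\Sigma$ be the union of $Z\setminus M$ and the graph of $\varphi$ over $U\cap\Sigma$. This set is closed. Lifting to $M$ the segment from $\omega\in U$ to a nearest point of $\Sigma$ shows that
\begin{align}\label{eq:dist}
\dist\big((\omega,\varphi(\omega)),Z_\Sigma\big)\le C\dist(\omega,\Sigma).
\end{align}
Appendix \ref{app:sheets} proves (i) for $Z_{\Sigma_1}$, with a suitable $\Sigma_1$ and some $c_0\le1/2$. Let $\mathcal U_1$ be the corresponding open set. Part (i) persists when $\Sigma_1$ is enlarged.

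Consider the triples $(\omega,z,L)$ with $z\in\mathcal U_1$ and $y(z)=(\omega,\varphi(\omega))$, and the seminorm
\[
(v,\zeta,a)\mapsto\widehat W(z,L;\zeta,a)+|a|+\norm{\zeta-(v,D\varphi(\omega)v)}/\delta(z).
\]
Along a family the last term equals $\norm{\dot u}/\norm u$, so this is a gauge by Lemma \ref{lem:calc}. Eliminate $(z,L)$ and apply Lemma \ref{lem:lines}, which yields a set $\Sigma_2$. Put $Z'=Z_{\Sigma_1\cup\Sigma_2}$. Then (ii) follows from \eqref{eq:dist} and $\delta'(y)\ge\delta'(z)/2$.
\end{proof}

We shall show that $Z'$ is admissible, with $\eta'=c_0\eta/8$. A ball $B(x,R)$ with $R\le\eta\delta(x)$ is already covered by the hypothesis on $Z$. It remains to treat the \emph{new balls}, those with $\eta\delta(x)<R\le\eta'\delta'(x)$. On a new ball,
\begin{align}\label{eq:new}
\delta\le2R/\eta,\qquad\delta'\ge\delta'(x)/2\ge R,\qquad\text{and hence }B(x,R)\subset\mathcal U.
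\end{align}

Consider the tuples $(x,R,L,s,z)$ in which $B(x,R)$ is a new ball, $L,s>0$, and
\begin{align}\label{eq:shell}
z\in B(x,R),\qquad s/2\le\delta(z)\le2s.
\end{align}
Write the corresponding vector as $(\xi,\lambda,a,\mu,\zeta)$, where $\lambda,a,\mu$ are the logarithmic components of $R,L,s$. Put $X=\nabla Q(y)=\xi+\lambda(y-x)$, and define
\begin{align*}
E_A={}&W_A(z,L;\zeta,a)+|\lambda|+|\mu|+\norm{DP(z)\zeta}\\
&+A^n\bigg(\frac{\norm{P\zeta-X}}R+\frac{\norm{\zeta-P\zeta-\mu u}}s+\frac{s|\mu-\lambda|}R\bigg),
\end{align*}
where $DP(z)\zeta$ is the derivative of $P$ in direction $\zeta$. Along a family, $\norm{DP(z)\zeta}$ and the three quotients are the norms of the dotted derivatives of
\[
P,\qquad(y-x)/R,\qquad u/s,\qquad s/R.
\]
These maps are bounded, by Lemma \ref{lem:tube}, \eqref{eq:new} and \eqref{eq:shell}. Thus $E_A$ is a gauge by Lemma \ref{lem:calc}. Eliminating $z$ gives a gauge $F_A(x,R,L,s;\xi,\lambda,a,\mu)$.

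We make the same definitions for $s=0$. In that case $z\in M$, the coordinate $s$ is omitted, and $\mu=0$ in all formulas. The second quotient then vanishes along every family, so we again obtain gauges.

\begin{lem}\label{lem:inner}
Suppose that $F_A(x,R,L,s;\xi,\lambda,a,\mu)<\Gamma$, and let $z$ satisfy \eqref{eq:shell}. With a constant $C$ independent of $A$ and of all these variables,
\begin{enumerate}[(i)]
\item $|\lambda|+|\mu|\le\Gamma$ and $\norm{DP(z)X}\le C\Gamma$;
\item $|X^\top u|\le C\Gamma R^2/A$ and $s|\mu-\lambda|\le\Gamma R/A$;
\item there are $\zeta^*$ and $a'$ with
\[
W_A(z,L;\zeta^*,a')+A|a'-a|+A\,\frac{\norm{\zeta^*-PX-\mu u}}{\delta(z)}\le C\Gamma.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\zeta$ with $E_A<\Gamma$, and put $w=X-P\zeta$ and $e=\zeta-P\zeta-\mu u$. Then
\[
\norm w\le\Gamma R/A^n,\qquad\norm e\le2\Gamma\delta(z)/A^n.
\]
The vector $X-\zeta=w-e-\mu u$ has norm at most $C\Gamma R$, and $\norm{DP}\le C/R$. This proves (i). Since $P$ is symmetric and $Pu=0$, we have $X^\top u=w^\top u$, which proves (ii).

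Next, $Pe=P\zeta-P^2\zeta$, and therefore
\[
PX+\mu u=\zeta+Pw-e-Pe.
\]
Apply Lemma \ref{lem:tube}(ii) to the tangent vector $Pw$. It gives $\zeta_1$ and $a_1$ with
\[
\widehat W(z,L;\zeta_1,a_1)+|a_1|+\norm{\zeta_1-Pw}/\delta(z)\le C\Gamma/A^n.
\]
As $W_A\le A^n\widehat W$, part (iii) holds with $\zeta^*=\zeta+\zeta_1$ and $a'=a+a_1$.
\end{proof}

\begin{lem}\label{lem:B}
The set $Z'$ has property (B).
\end{lem}

\begin{proof}
Let $G'$ be the sum of $G$, the gauge obtained by eliminating $s>0$ from $F$, and the gauge $F$ for $s=0$. The last two are extended by zero outside the new balls. Fix a new ball and $\xi,\lambda,a$. We may assume that $G'_A(x,R,L;\xi,\lambda,a)$ is finite. Let $\Gamma$ be any larger number.

For each integer $i$ choose $\mu_i$ with $F_A(x,R,L,2^i;\xi,\lambda,a,\mu_i)<\Gamma$. If no point satisfies \eqref{eq:shell} for $s=2^i$, choose $\mu_i=\lambda$. Let $\mu(s)$ interpolate linearly between the values $\mu(2^i)=\mu_i$. By Lemma \ref{lem:inner},
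\[
|\lambda|+|\mu(s)|+s|\mu'(s)|\le C\Gamma,\qquad s|\mu(s)-\lambda|\le2\Gamma R/A.
\]
On $B(x,R)$ define
\[
g(z)=Q(y(z))+\int_0^{\delta(z)}s\mu(s)\,ds.
\]
Its gradient is $PX+\mu(\delta)u$, where the second term is zero on $M$.

The Hessian of $Q\circ y$ is $DP(z)X+\lambda P^2$, which has norm at most $C\Gamma$. The map $u\mapsto\mu(\norm u)u$ is $C\Gamma$-Lipschitz, and $z\mapsto u$ is $3$-Lipschitz on the ball. So $\nabla g$ is $C\Gamma$-Lipschitz.

If $2^i\le\delta(z)\le2^{i+1}$, then $z$ satisfies \eqref{eq:shell} for both $s=2^i$ and $s=2^{i+1}$. A convex combination of the two pairs from Lemma \ref{lem:inner}(iii) satisfies \eqref{eq:test} with $C\Gamma$ in place of $\Gamma$. If $\delta(z)=0$, use $s=0$. Hence, for $A$ large in terms of $\nu$ and $H$, Lemma \ref{lem:sum} and \eqref{eq:new} give
\[
\big|[g]+aT\big|\le C\nu\Gamma(T+R^2).
\]
Finally,
\[
|g(z)-Q(z)|=\Big|-X^\top u+\int_0^{\delta(z)}s(\mu(s)-\lambda)\,ds\Big|\le C\Gamma R^2/A.
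\]
Take also $A\ge1/\nu$ and let $\Gamma$ decrease to $G'_A$. Since $C$ does not depend on $\nu$, this proves (B).
\end{proof}

For property (A) we need to know in which direction the distance to $M$ can change.

\begin{lem}\label{lem:radial}
\begin{enumerate}[(i)]
\item The sets $\rho(M\cap B(x,R))$, where $B(x,R)$ is a new ball, have uniformly bounded log-measure.
\item Let $\psi_p(L)>0$ be definable in $(p,L)$, where the parameter $p$ includes a new ball $B(x,R)$, and let $H\ge1$. There is a definable family of sets $\mathcal E_p$, of uniformly bounded log-measure, such that the following holds for each $L\notin\mathcal E_p$ in the domain of $\psi_p$. Suppose that a descent curve in $B(x,R)$ lies in the band $(L,H)$, satisfies $\psi_p(L)/2\le\delta\le2\psi_p(L)$, and reaches distance $\eta\delta(\theta(0))$ from its starting point. Then
\[
\psi_p'(L)\,[\delta]<0.
\]
\end{enumerate}
\end{lem}

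\begin{proof}
We start with (ii). The family $(x,R,\sigma,\psi_p(\sigma))$ has vector $(\xi,\lambda,a,\mu)=(0,0,1,\mu)$, where $\mu=\sigma\psi_p'(\sigma)/\psi_p(\sigma)$. Let $C_0$ be the constant that (G2) gives for $F$ along this family. For a value of $A$ chosen below, let $\mathcal E_p$ consist of the $\sigma$ at which $F_A\ge C_0$ or $\psi_p$ is not differentiable.

Let $L\notin\mathcal E_p$. Here $X=0$, so Lemma \ref{lem:inner} shows that $g=\mu\delta^2/2$ satisfies the hypotheses of Lemma \ref{lem:sum}, with $a=1$ and with $\Gamma=CC_0$ independent of $A$. For $A$ large in terms of $\nu$ and $H$ we get
\[
\big|\mu[\delta^2]/2+T\big|\le\nu\Gamma\big(T+4\psi_p(L)^2\big).
\]
By \eqref{eq:time}, $T\ge c(H)\eta^2\psi_p(L)^2/4$. We can therefore fix $\nu$ so small that the right side is less than $T$, and then fix $A$. This gives $\mu[\delta^2]<0$, as required.

For (i), use $F$ with $s=0$ and the family $(x,R,\sigma)$. Suppose that $F_A<C_0$ at $\sigma=L=\rho(z)$ for some $z\in M\cap B(x,R)$. Lemma \ref{lem:inner}(iii) gives $\zeta^*=0$ and
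\[
CC_0\ge A\,N(z;0,a')+A|a'-1|=A\big(|a'|+|a'-1|\big)\ge A.
\]
For fixed $A>CC_0$, the set in (i) is thus contained in $\{\sigma:F_A\ge C_0\}$.
\end{proof}

\begin{lem}\label{lem:A}
The set $Z'$ has property (A).
\end{lem}

\begin{proof}
Let $p=(x,R)$ range over the new balls. All constants below are independent of $p$. Cut a descent curve in $B(x,R)\setminus Z$ into steps, where a step from $z$ lasts until the curve reaches distance $\eta\delta(z)$ from $z$. There are finitely many complete steps and at most one incomplete step. By (A) for $Z$, each step multiplies $\rho$ by at most $C_1$. Call a complete step \emph{rising} if $\rho$ is larger at its end than at its start.

\emph{Rising steps start near finitely many graphs.}
A rising step from $z$ lies in the band $(\rho(z),C_1)$, by (A) applied to its initial and final subarcs. Apply Lemma \ref{lem:radial}(ii) with $H=C_1$ to the constant functions $\psi_{p,s}\equiv s$. Its conclusion is impossible for a constant function. Hence the starting point of a rising step satisfies $\rho(z)\in\mathcal E_{p,\delta(z)}$.

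The sets $\mathcal E_{p,s}$ have a bounded number of components, each of bounded log-measure. Choose a point of each component definably and apply the monotonicity theorem in $s$. We obtain definable functions $f_{p,1},\ldots,f_{p,n_0}$, each defined on an interval (possibly a point or empty), continuous, and constant or strictly monotone. There is a constant $C_2$ such that each rising step can be given a label $i$ for which its starting point satisfies
\begin{align}\label{eq:label}
C_2^{-1}\le\rho(z)/f_{p,i}(\delta(z))\le C_2.
\end{align}

\emph{Choice of a range of levels.}
Put $D=2C_1(C_1C_2^2)^{n_0}$. Apply Lemma \ref{lem:radial}(ii), with $H=C_2D$, to the inverses of the strictly monotone $f_{p,i}$. Let $\mathcal E^*_p$ be the union of the resulting sets and $\rho(M\cap B(x,R))$. This set has bounded log-measure and a bounded number of components. So there is $C_1'\ge C_1$ such that every interval $[L_1,C_1'L_1]$ contains an interval $[L_0/C_2,C_2DL_0]$ disjoint from $\mathcal E_p^*$.

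Suppose that a descent curve in $B(x,R)$ multiplies $\rho$ by more than $C_1'$. For some such $L_0$ it has a subarc on which $\rho$ goes from $L_0$ to $DL_0$ without leaving $[L_0,DL_0]$. This subarc avoids $M$, and hence $Z$. Cut it into steps as above.

\emph{A graph cannot be climbed.}
Let two rising steps with the same label $i$ start at $z_1$ and, later, at $z_2$. Write $s_1=\delta(z_1)$, $s_2=\delta(z_2)$ and $f=f_{p,i}$. We claim that $f(s_2)\le f(s_1)$.

Suppose not. Then $f$ is strictly monotone. Let $\psi=f^{-1}$ and $L=f(s_1)$. By \eqref{eq:label}, $L\notin\mathcal E^*_p$ and the subarc lies in the band $(L,C_2D)$. Also $\psi'(L)(s_2-s_1)\ge0$.

If $\delta$ stays in $[s_1/2,2s_1]$ between $z_1$ and $z_2$, then this part of the curve, which contains a complete step, contradicts Lemma \ref{lem:radial}(ii). Otherwise $\delta$ crosses one of the intervals $[s_1/2,s_1]$ and $[s_1,2s_1]$ in the direction of $s_2-s_1$. Take a crossing during which $\delta$ stays in that interval. It changes $\delta$ by at least half of its initial value, so the curve moves at least that far. As $\eta\le1/2$, this again contradicts Lemma \ref{lem:radial}(ii).

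The claim follows, and \eqref{eq:label} gives $\rho(z_2)\le C_2^2\rho(z_1)$.

\emph{Conclusion.}
From the start of the first rising step to the end of the last step with the same label, $\rho$ is multiplied by at most $C_1C_2^2$. Repeat this from the next rising step. Each label is used at most once, and complete steps that are not rising do not increase $\rho$. Including the incomplete step, the total factor is at most $C_1(C_1C_2^2)^{n_0}<D$. This is a contradiction.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:descent}}
Start from the admissible set $\R^d$, and decompose it into sheets and a set of smaller dimension. By Lemmas \ref{lem:B} and \ref{lem:A}, a sheet can be replaced by a subset of smaller dimension without losing admissibility. The other sheets remain sheets. After finitely many replacements the dimension of $Z$ has dropped, and we decompose again. It follows that $\emptyset$ is admissible.

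For $Z=\emptyset$, property (A) applies to every ball, which proves (a). Hence every descent curve lies in the band $(1,C\rho(\theta(0)))$, and \eqref{eq:time} proves (b).

For (c), let $L=\liminf_\tau\rho(\theta(\tau))$, which is finite by (a). Again by (a), a tail of the curve lies in the band $(L,H)$ with $H=2C$. Let $W^*_A(L;a)$ be the gauge obtained by eliminating $z$ from the gauge $W$ belonging to $Z=\emptyset$. Let $C_0\ge1$ be its constant in (G2) for the family $L=\sigma$. Take $A$ from Lemma \ref{lem:radii} for this $H$ and $\nu=1/(4C_0)$. The set $\{\sigma:W_A^*(\sigma;1)\ge C_0\}$ has finitely many components and finite log-measure. It therefore has an upper bound $L_0$, which does not depend on the curve.

Suppose that $L>L_0$, and let $z$ be the starting point of the tail. There is $\zeta$ with $W_A(z,L;\zeta,1)<C_0$. By Lemma \ref{lem:radii} there are arbitrarily large $r$ such that
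\[
T\le\norm\zeta\,r+(T+r^2)/4
\]
whenever the tail stays in $B(z,r)$ up to time $T$. This bounds $T$, so the tail reaches the boundary of the ball. At that time $T\ge r^2$, and thus $r^2\le T\le2\norm\zeta r$. This is false for large $r$. Hence $L\le L_0$, and (c) holds with $K=HL_0$. \qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:ode}}\label{sec:proof}

\subsubsection{The expected dynamics}
In Theorem \ref{thm:ode} put $v=B(t)q-b(t)$. For a large constant $C_0$ we have $c\rho^2\le v^\top q+C_0\le C\rho^2$ and $\norm v\le C\rho$. Change time by $d\tau/dt=v^\top q+C_0$. Then
\[
\Big|\zeta^\top\frac{d\theta}{dt}+a\frac{d\tau}{dt}\Big|=\big|-v^\top(J\zeta-aq)+aC_0\big|\le C\rho^2N(\theta;\zeta,a).
\]
This also holds for convex combinations of limits of $J$, by the supremum in the definition of $N$. So in the time $\tau$ the solution is a descent curve, for a fixed $\kappa$. Theorem \ref{thm:ode} now follows from Theorem \ref{thm:descent}. \qed

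\subsubsection{A single episode}
Let $\mathcal F_t$ be the history before episode $t$. Let $e_u\in\R^{|\mathcal S||\mathcal A|}$ be the coordinate vector of the pair $(S_u,A_u)$ in this episode, with $e_{T_t}=0$. Put
\[
B_t=\sum_{u<T_t}e_u(e_u-\gamma e_{u+1})^\top,\qquad\text{so that }\norm{B_t}\le2T_t.
\]

\begin{lem}\label{lem:episode}
$\E[T_t^2\mid\mathcal F_t]\le C$, and $v^\top\E[B_t\mid\mathcal F_t]v\ge c\norm v^2$ for all $v$.
\end{lem}

\begin{proof}
By Assumption \ref{ass:mdp}, from every state there is a possible path to termination of length at most $|\mathcal S|$. By Assumption \ref{ass:policy}, it is followed with conditional probability bounded away from zero. So $T_t$ has uniformly geometric tails.

With $v_u=e_u^\top v$ we have a pathwise form of the Dirichlet form identity for TD learning (cf.\ \cite{ollivier}):
\[
v^\top B_tv=(1-\gamma)\sum_{u<T_t}v_u^2+\frac\gamma2\Big(v_0^2+\sum_{u<T_t}(v_{u+1}-v_u)^2\Big).
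\]
By the Cauchy--Schwarz inequality, this is at least $v_u^2/(2(u+1))$ for each $u<T_t$. Each state-action pair is visited at a time $u<|\mathcal S|$ with conditional probability bounded away from zero. Apply this to a pair at which $|v|$ is largest.
\end{proof}

\subsubsection{Blocks of episodes}
In both parts of Theorem \ref{thm:main} put $\alpha_t=\beta_t\br{\theta_t}^m$, which is $\mathcal F_t$-measurable. Regard $Y_t=(B_t,T_t)$ as a vector, and let
\[
\mathcal M_t=\sum_{i<t}\alpha_i\big(Y_i-\E[Y_i\mid\mathcal F_i]\big).
\]

\begin{lem}\label{lem:block}
There are $h\in(0,1)$ and $\kappa\ge1$, depending only on the decision problem, $\varepsilon$, $q$, $J$ and $m$, with the following property. Suppose that $\sum_{t_0\le t<t_1}\alpha_t\le2h$ and $\norm{\mathcal M_{t_1}-\mathcal M_{t_0}}\le h^2$.
\begin{enumerate}[(i)]
\item During these episodes the weights stay within distance $1$ of $\theta_{t_0}$, and the values stay within distance $1$ of $q(\theta_{t_0})$.
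\item If also $\sum_{t_0\le t<t_1}\alpha_t\ge h$, then the segment from $\theta_{t_0}$ to $\theta_{t_1}$, traversed at constant speed in a suitable time $\tau$, is a descent curve. The ratio of $\tau$ to $\rho(\theta_{t_0})^2\sum_{t_0\le t<t_1}\beta_t$ lies between two positive constants.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\bar q=q(\theta_{t_0})$, $\bar\rho=\rho(\theta_{t_0})$ and $w=\br{\theta_{t_0}}$. The constants below do not depend on $h$. By Lemma \ref{lem:episode} and the bound on $\mathcal M$, we have $\sum\alpha_tT_t\le Ch$.

As long as the weights stay within distance $1/2$ of $\theta_{t_0}$, \eqref{eq:lip} shows that a transition moves them by at most $C\alpha_tw^{2k+1-m}\le C\alpha_tw^{-k-1}$. For small $h$, induction over the transitions shows that all the weights lie in $\Omega=B(\theta_{t_0},Chw^{-k-1})$. On $\Omega$ the map $q$ varies by at most $Ch$, which proves (i). Moreover $\beta_t=\alpha_tw^{-m}(1+O(h))$, and for small $h$ the diameter of $\Omega$ is at most $\br z^{-k-1}$ for each $z\in\Omega$.

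The increment in \eqref{eq:update} is $-J(\vartheta)^\top v$, where
\[
v=\beta_te_u\big((e_u-\gamma e_{u+1})^\top q(\vartheta)-r_u\big).
\]
Summing over the transitions of the block gives $\sum\norm v\le Chw^{-m}\bar\rho$ and
\[
\sum v^\top\bar q=w^{-m}\Big(\sum_t\alpha_t\,\bar q^\top B_t\bar q+O(h\bar\rho)+O(h^2\bar\rho^2)\Big).
\]
In case (ii), Lemma \ref{lem:episode} and the bound on $\mathcal M$ give $\sum_t\alpha_t\bar q^\top B_t\bar q\ge(ch-h^2)\norm{\bar q}^2$. Thus, for $h$ small and $C_0$ large, the number
\[
\tau=\sum v^\top\bar q+C_0hw^{-m}
\]
satisfies $chw^{-m}\bar\rho^2\le\tau\le Chw^{-m}\bar\rho^2$. For $z$ on the segment,
\[
\zeta^\top(\theta_{t_1}-\theta_{t_0})+a\tau=-\sum v^\top\big(J(\vartheta)\zeta-aq(z)\big)+a\Big(C_0hw^{-m}+\sum v^\top(\bar q-q(z))\Big).
\]
Both $\norm{J(\vartheta)\zeta-aq(z)}$ and $|a|$ are at most $\rho(z)N(z;\zeta,a)$, and $\rho(z)\le2\bar\rho$. The right side is therefore bounded in absolute value by $Chw^{-m}\bar\rho^2N(z;\zeta,a)\le\kappa\tau N(z;\zeta,a)$. Dividing by $\tau$ gives \eqref{eq:descent}.
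\end{proof}

In Theorem \ref{thm:main} we take $K$ to be one plus the constant of Theorem \ref{thm:descent}(c) for this $\kappa$.

\subsubsection{Proof of Theorem \ref{thm:main}(i)}
The martingale $\mathcal M_t$ is bounded in $L^2$, so it converges with probability one. From some episode on we then have $\alpha_t\le h$, and $\mathcal M_t$ oscillates by at most $h^2$. Since $\sum\alpha_t=\infty$, the remaining episodes can be grouped into consecutive blocks with $h\le\sum\alpha_t\le2h$. By Lemma \ref{lem:block}, the polygon through the weights at the block boundaries is a descent curve.

Suppose that its total duration is finite. Then $\sum\beta_t<\infty$, and the weights are bounded by Theorem \ref{thm:descent}(b) and Lemma \ref{lem:block}(i). This would imply $\sum\alpha_t<\infty$. So the duration is infinite, and Theorem \ref{thm:descent}(c) with Lemma \ref{lem:block}(i) gives \eqref{eq:region}. \qed

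\subsubsection{Proof of Theorem \ref{thm:main}(ii)}
Put $b_t=1+\sum_{i<t}\beta_i$ and $\Lambda=\sum_t\beta_t^2b_t^m$. For a constant $D\ge\br{\theta_0}^2$ chosen below, let $t^*$ be the first $t$ with $\br{\theta_t}^2>Db_t$. We may assume that $D^m\Lambda\le h^2$, since otherwise the assertion is trivial for large $C(\theta_0)$.

For $t<t^*$ we have $\alpha_t^2\le D^m\beta_t^2b_t^m\le h^2$. By Doob's inequality, the event
\[
\sup_t\norm{\mathcal M_{\min(t,t^*)}}\le h^2/2
\]
has probability at least $1-Ch^{-4}D^m\Lambda$.

On this event, the episodes before any finite $t\le t^*$ split into blocks as in Lemma \ref{lem:block}(ii), followed by at most one block as in Lemma \ref{lem:block}(i). By Theorem \ref{thm:descent}(a), $\rho\le C\rho(\theta_0)$ on the resulting descent curve, so its duration is at most $C\rho(\theta_0)^2b_t$. Theorem \ref{thm:descent}(b) then gives $\br{\theta_t}^2\le D_0b_t$. The constant $D_0$ depends on $\theta_0$, but not on $D$ or on the step sizes.

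Choosing $D\ge D_0$ forces $t^*=\infty$. As $\sum\alpha_t\ge\sum\beta_t=\infty$, there are infinitely many blocks and the descent curve has infinite duration. Now \eqref{eq:region} follows as in part (i). \qed

\section{Discussion}\label{sec:disc}

For ReLU networks, on-policy sampling together with control of the step sizes is enough to keep the estimated values bounded. Neither of the two structural hypotheses can be dropped. Without on-policy sampling there is divergence for linear approximators \cite{baird}, and without definability there is the spiral of \cite{tvr}. Theorem \ref{thm:ode} shows that no finite ReLU network can reproduce the divergence of that spiral, however well it approximates a bounded part of it.

As in \cite{gordon}, the conclusion is convergence to a region. We do not claim that the values converge to a point, that the weights are bounded, or that the resulting policies are good. The constant $K$ depends on the architecture and on $\varepsilon$, and our proof gives no useful estimate of it. In particular, we do not show that the explicit bound on the limit inferior in \cite{bb} also bounds the limit superior.

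The behaviour may be derived from the values in any way, including an $\varepsilon$-soft softmax rule at any temperature. Inside the network, however, the exponential function may only be applied to bounded inputs, so general networks with sigmoid or softmax layers are not covered. Such networks are definable in an o-minimal structure that is not polynomially bounded, and there Lemma \ref{lem:calc}(ii) fails. Whether Theorem \ref{thm:ode} holds in every o-minimal structure is a natural next question.

\begin{thebibliography}{99}

\bibitem{agazzi} A.~Agazzi and J.~Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.

\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}, 1995.

\bibitem{bp} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Mathematical Programming}, 188:19--51, 2021.

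\bibitem{bb} D.~Brandfonbrener and J.~Bruna. Geometric insights into the convergence of nonlinear TD learning. In \emph{International Conference on Learning Representations}, 2020. arXiv:1905.12185.

\bibitem{cai} Q.~Cai, Z.~Yang, J.~D. Lee and Z.~Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.

\bibitem{chzhen} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdds} L.~van den Dries and P.~Speissegger. O-minimal preparation theorems. In \emph{Model Theory and Applications}, Quaderni di Matematica 11, 87--116, 2002.

\bibitem{gallici} M.~Gallici et al. Simplifying deep temporal difference learning. arXiv:2407.04811.

\bibitem{gordon} G.~J. Gordon. Reinforcement learning with function approximation converges to a region. In \emph{Advances in Neural Information Processing Systems 13}, 2001.

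\bibitem{kp} K.~Kurdyka and W.~Paw{\l}ucki. Subanalytic version of Whitney's extension theorem. \emph{Studia Mathematica}, 124:269--280, 1997.

\bibitem{lai} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

\bibitem{melo} F.~S. Melo, S.~P. Meyn and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}, 2008.

\bibitem{nowak} K.~J. Nowak. A proof of the valuation property and preparation theorem. \emph{Annales Polonici Mathematici}, 92:75--85, 2007.

\bibitem{ollivier} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

\bibitem{palmborg} L.~Palmborg. Convergence of SARSA with linear function approximation: The random horizon case. arXiv:2306.04548.

\bibitem{parusinski} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 27:661--696, 1994.

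\bibitem{perkins} T.~J. Perkins and D.~Precup. A convergent form of approximate policy iteration. In \emph{Advances in Neural Information Processing Systems 15}, 2003.

\bibitem{settai} H.~Settai, T.~Kozuno and S.~Ito. On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014.

\bibitem{sutton} R.~S. Sutton. Open theoretical questions in reinforcement learning. In \emph{European Conference on Computational Learning Theory}, 11--17, 1999.

\bibitem{tian} H.~Tian, I.~Ch. Paschalidis and A.~Olshevsky. On the performance of temporal difference learning with neural networks. arXiv:2312.05397.

\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42:674--690, 1997.

\bibitem{zhang} S.~Zhang, R.~Tachet des Combes and R.~Laroche. On the convergence of SARSA with linear function approximation. In \emph{International Conference on Machine Learning}, 2023. arXiv:2202.06828.

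\end{thebibliography}

\appendix

\section{Networks satisfy Assumption \ref{ass:net}}\label{app:net}

The argument is a special case of the calculus in \cite{bp}. Each state-action pair supplies a fixed input to the network. The output is then computed from $\theta$ by finitely many operations of two kinds. The first kind are $C^1$ semialgebraic maps, such as sums, products and layer normalisation with a positive constant under the square root. The second kind is the maximum of two numbers. At a tie, backpropagation uses a fixed convex combination of the derivatives of the two arguments.

It follows that $q$ is continuous and semialgebraic, and that $J$ is semialgebraic and locally bounded. The function $R\mapsto\sup_{\norm\theta\le R}\norm{J(\theta)}$ is finite and semialgebraic, so it grows at most polynomially.

Along a definable curve, the two arguments of a maximum agree on a finite union of points and intervals. In the interior of such an interval their derivatives agree, so the rule used at ties gives the correct derivative. Induction over the operations proves Assumption \ref{ass:net}(iii).

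\section{Sheets and nearest points}\label{app:sheets}

The facts in this appendix are standard, cf.\ \cite{kp}.

\subsection{Decomposition into sheets}
Let $Z$ be closed and definable, of dimension $j$. Outside a definable subset of smaller dimension, $Z$ is a $C^1$ manifold of dimension $j$. Partition this manifold according to the coordinate $j$-plane onto which the tangent space projects with the largest absolute determinant. Decompose each part into $C^3$ cells, with the coordinates of that plane placed first. The cells of dimension $j$ are then graphs over open sets, and Cramer's rule bounds their derivatives.

Let $Z_0$ be the closure of the union of the rest of $Z$ and the sets $\overline X\setminus X$, where $X$ runs over the cells of dimension $j$. Then $\dim Z_0<j$. The non-empty sets $X\setminus Z_0$ are relatively open in $Z$, so they are sheets.

\subsection{Proof of Lemma \ref{lem:tube}(i)}
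By Lemma \ref{lem:calc}(ii), $\norm{Df(\omega)v}/\norm{f(\omega)}$ is a gauge for every definable $C^1$ map $f$ on $U$. Apply Lemma \ref{lem:lines} with $f=D\varphi$ and with $f=D^2\varphi$. This gives a set $\Sigma_1$ such that
\[
\norm{D^i\varphi(\omega)}\le C\dist(\omega,\Sigma_1)^{1-i},\qquad i=1,2,3.
\]
Let $y_0\in M\setminus Z_{\Sigma_1}$, and rescale space about $y_0$ so that $\dist(y_0,Z_{\Sigma_1})=1$. By \eqref{eq:dist}, in a ball of fixed radius about $y_0$ the set $Z$ coincides with the graph of a map whose first three derivatives are bounded by a fixed constant.

Apply the implicit function theorem to the condition that $z-y$ be normal to this graph at $y$. On a smaller ball, also of fixed radius, the nearest point $y(z)$ is unique and $C^2$, with $\norm{Dy}\le2$ and $\norm{D^2y}\le C$. For small $c_0$, every $z$ with $\delta(z)<c_0\dist(z,Z_{\Sigma_1})$ lies in such a ball, centred at any one of its nearest points in $Z$. Undoing the scaling gives the stated bounds.

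Finally, $y(z)$ is the gradient of $(\norm z^2-\delta(z)^2)/2$, so $P=Dy$ is symmetric. Its range lies in $T_yM$, and $u$ is normal to $M$. Hence $Pu=0$. \qed

\end{document}
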